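# Performative Prediction Under Estimated Constraints: Exact Regret and Bernstein's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, a deployed decision shifts the data on which it is judged. For location families with known inequality constraints, Yan and Cao [2023] give $O(\sqrt T)$ bounds on regret and expected constraint violation, using $\sqrt T$ initial samples and two samples per round. In an appendix, they suggest estimating an unknown risk constraint from the same initial samples. This paper determines the cost of such estimation for smooth, strongly convex problems satisfying Slater's condition. The answer depends on $\sigma$, the diameter of the set of Lagrange multipliers as measured by the constraint noise. If $\sigma=0$, then $\sqrt T$ samples suffice. If $\sigma>0$, the number needed in the local minimax sense has order $T/\ln T$. When the constraints are learned online, the local minimax regret with zero expected violation is $(B+o(1))\sqrt{T/\ln T}$, where $B$ is the value of an extremal problem for entire functions. With one estimated constraint, $B=\beta_*\sigma$, where $\beta_*=0.28016\ldots$ is Bernstein's constant. A single algorithm attains $B$ without knowing the instance.

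## 1 Introduction

Data-driven decisions are usually constrained, and the constraints are often as uncertain as the objective. A portfolio must respect a limit on a variance known only through observed returns. A price must respect a capacity under unknown demand. In *performative prediction* [Perdomo et al., 2020], the data also respond to the decision.

Yan and Cao [2023] initiated the study of performative optimality under inequality constraints. Their analysis takes the constraint function as given. However, the risk constraint in their portfolio example involves an unknown covariance matrix. Their Appendix F.2 handles this in one sentence, proposing to approximate the matrix from the initial samples, of which their theory prescribes $\sqrt T$.

This looks like too few, since an error of $T^{-1/4}$ per round accumulates to $T^{3/4}$. But their bounds concern the expectation of the signed cumulative violation, as is common for stochastic constraints. Errors of opposite sign cancel, so the quantity that matters is bias. Three questions follow. *When are $\sqrt T$ samples enough? How many are needed otherwise? What is the least regret when the constraints are learned online?*

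Our contributions are as follows.

- We prove a dichotomy. If the constraint noise does not distinguish between Lagrange multipliers, a plug-in rule with $N$ samples loses $O(1/N)$ per round. Otherwise it loses order $1/\sqrt N$, while the optimal loss has order $1/\sqrt{N\ln N}$.
- We design a debiasing algorithm with zero expected violation and regret $(B+o(1))\sqrt{T/\ln T}$. It needs neither unique multipliers nor strict complementarity, and it never identifies the active constraints.
- We prove a matching lower bound, including the constant, around every instance satisfying our assumptions. For the portfolio problem, we evaluate the constant explicitly.

### 1.1 Related Work

Miller et al. [2021] and Jagadeesan et al. [2022] studied performative optima in location families without unknown constraints. Our pilot estimate is a version of the former's two-stage method. Wang et al. [2023] considered decision-dependent linear constraints. They studied convergence to equilibria under a rank condition that makes the multiplier unique.

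For stochastic constraints, Yu et al. [2017] proved $O(\sqrt T)$ expected regret and violation. For strongly convex losses, Yu et al. [2026] obtained $O(\log T)$ regret and $O(\sqrt T\log T)$ violation without Slater's condition. Both papers allow adversarial, nonsmooth losses. In our narrower setting, regret and violation can both be made $o(\sqrt T)$, and we identify the leading term.

It is classical that nonunique multipliers bias sample average approximation at order $N^{-1/2}$ [Shapiro, 1991]. Lemmas 1 and 3 adapt that perturbation theory [Bonnans and Shapiro, 2000] and are proved for completeness. Hirano and Porter [2012] ruled out locally asymptotically unbiased estimation of nondifferentiable functionals. Our corrections escape this restriction by allowing fluctuations far larger than $N^{-1/2}$.

Estimating a smooth approximation of a nonsmooth functional without bias is an idea of Lepski et al. [1999]. Cai and Low [2011] showed that Bernstein's constant governs the estimation of the $\ell_1$ norm of many normal means. We also borrow band-limited kernels from deconvolution [Stefanski and Carroll, 1990] and complex analysis of bias–variance trade-offs from population recovery [Polyanskiy et al., 2017]. In our problem the dimension is fixed. Extra variance is affordable because a smooth objective charges for it only at second order. Our sample budgets are deterministic, which excludes debiasing by an unbounded random sample size [Blanchet and Glynn, 2015].

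## 2 Problem Setup

Let $\Theta\subset\mathbb R^d$ be compact and convex. A query at $\theta\in\mathbb R^d$ returns $Z=Z_0+A\theta\in\mathbb R^k$, where $Z_0\sim P$ is a fresh draw. Both $P$ and $A$ are unknown. The loss $f_0(\theta;z)$ and the constraint functions $g=(f_1,\dots,f_m)$ are known. Write
$$F_i^P(\theta)=\mathbb E_P f_i(\theta;Z_0+A\theta),\qquad G^P=(F_1^P,\dots,F_m^P).$$
Thus $F_0^P$ is the performative risk, and the problem is
$$v^P=\min_{\theta\in\Theta}F_0^P(\theta)\quad\text{s.t.}\quad G^P(\theta)\preceq0. \tag{1}$$
A constraint is known in advance if its $f_i$ does not depend on $z$. Decisions $\theta_1,\dots,\theta_T\in\Theta$ are evaluated by
$$\mathrm{Reg}^P(T)=\sum_{t=1}^T\big(\mathbb EF_0^P(\theta_t)-v^P\big),\qquad \mathrm{Vio}^P(T)=\max_{i\in[m]}\Big[\sum_{t=1}^T\mathbb EF_i^P(\theta_t)\Big]^+ .$$

We consider two protocols. In both, $T$ is known and $N$ is the total number of samples.

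- **Offline.** The learner makes $N$ uncharged queries, possibly adaptively, and then chooses all decisions.
- **Online**, as in Yan and Cao [2023]. The learner makes $\lceil\sqrt T\rceil$ uncharged initial queries. In round $t$ it queries $\theta_t$ and one uncharged point. Hence $N=2T+\lceil\sqrt T\rceil$.

An algorithm can be perfect on one instance by guessing its solution. We therefore fix a reference instance $(\mathcal D_0,A)$ and require good performance on the neighborhood
$$\mathcal N_N=\{P\ll\mathcal D_0:\ \delta_P\le \ln N/\sqrt N\},\qquad \delta_P:=\|dP/d\mathcal D_0-1\|_\infty .$$
We drop the superscript when $P=\mathcal D_0$. All limits are as $N\to\infty$.

**Example 1 (Multi-Asset Portfolio).** In the regularized portfolio problem of Yan and Cao, $z$ is the return vector and $f_0=-z^\top\theta+\gamma_0\|\theta\|^2$. The budget, position and liquidity constraints are known and linear. The only estimated constraint is $\theta^\top\Psi\theta\le\rho$, where $\Psi=\mathrm{Cov}(Z_0)$. Appendix F reduces this variance constraint to (1).

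## 3 Debiased Plug-In Algorithm

### 3.1 Band-Limited Debiasing Framework

Suppose we wish to increase a scalar $\theta$ subject to $\theta\le0$ and $\theta\le b$, with $b$ unknown. The plug-in decision $\min(0,\hat b)$ is feasible in expectation. At $b=0$, however, it leaves expected slack of order $N^{-1/2}$. We replace the kinked rule $\min(0,b)$ by a trigonometric polynomial, which can be estimated almost without bias.

Consider
$$x(y)=\mathrm{Re}\sum_{\xi\in\mathbb Z^m,\ \|\xi\|\le\omega}c_\xi e^{\mathrm i\xi^\top y},\qquad c_\xi\in\mathbb C^d,\quad \sum_\xi\|c_\xi\|\le M. \tag{2}$$
Let $Y_1,\dots,Y_n$ be i.i.d. with mean $y$ and $\mathbb EY_jY_j^\top\preceq\mathrm{Id}$. Define
$$X=\mathrm{Re}\sum_\xi c_\xi\prod_{j=1}^n\Big(1+\frac{\mathrm i\,\xi^\top Y_j}{n}\Big). \tag{3}$$
Each product has mean $(1+\mathrm i\xi^\top y/n)^n$ and second absolute moment at most $(1+\omega^2/n^2)^n$. Hence, when $\omega^2\|y\|^2\le n$,
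$$\|\mathbb EX-x(y)\|\le CM\omega^2\|y\|^2/n,\qquad \mathbb E\|X\|^2\le M^2e^{\omega^2/n}. \tag{4}$$
Approximating a kink costs order $1/\omega$. With $M\approx N^{-1/2}$, the second moment stays below this cost until $\omega^2\approx\frac12N\ln N$.

### 3.2 Algorithm Design for Location Families

Set
$$L=\ln N,\quad s=\lceil N/L^4\rceil,\quad r=\frac{L^3}{\sqrt N},\quad \tau=\frac1{L\sqrt N},\quad M=\frac{e^{L^{1/3}}}{\sqrt N},\quad \omega^2=n\Big(\frac L2-\sqrt L\Big).$$
Here $n=N-(d+2)s$ offline and $n=2(T-(d+3)s)$ online, so $n/N\to1$.

**Pilot Estimation.** A *sweep* queries $0$ and the $d$ standard basis vectors. After $s$ sweeps, estimate each column of $A$ by a difference of sample means. Using the samples $Z_{0,j}$ drawn at $0$, form
$$\hat F_i(\theta)=\frac1s\sum_{j=1}^s f_i(\theta;Z_{0,j}+\hat A\theta).$$
The pilot $\theta^\circ$ is a global solution of (1) with these functions, or any point of $\Theta$ if that problem is infeasible. Put $\hat a_i=\nabla\hat F_i(\theta^\circ)$.

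**Calibration.** Draw $s$ samples at $\theta^\circ$. Let $\hat b$ and $\hat\Gamma$ be the sample mean and covariance of $g(\theta^\circ;Z)$, and put $\hat W=(\hat\Gamma+N^{-1/4}\mathrm{Id})^{1/2}$.

**Rule Design.** If the true constraint levels at $\theta^\circ$ were $\hat b+\hat Wy$, the linearized problem would have value
$$\hat v(y)=\min\{\hat a_0^\top x:\ \|x\|\le M,\ \ \hat b_i+(\hat Wy)_i+\hat a_i^\top x\le0\ \ \forall i\in[m]\}.$$
Among rules of the form (2), solve the convex program
$$\min\ \sup_{\|y\|\le r}\big[\hat a_0^\top x(y)-\hat v(y)\big]\quad\text{s.t.}\quad \hat b_i+(\hat Wy)_i+\hat a_i^\top x(y)\le-\tau\quad\forall i\in[m],\ \|y\|\le r. \tag{5}$$

> **Algorithm 1: Debiased Plug-In Algorithm**
> 1. Perform $s$ sweeps. Compute $\theta^\circ$ and $\hat a_0,\dots,\hat a_m$.
> 2. Draw $s$ samples at $\theta^\circ$. Compute $\hat b$ and $\hat W$.
> 3. Let $\hat x$ solve (5). Use zero coefficients if (5) is infeasible.
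> 4. Draw $n$ new samples $Z_j$ at $\theta^\circ$. Compute $X$ by (3), using the coefficients of $\hat x$ and $Y_j=\hat W^{-1}(g(\theta^\circ;Z_j)-\hat b)$.
> 5. Set $\theta'=\Pi_\Theta(\theta^\circ+\kappa X)$. Offline, take $\kappa=1$ and always play $\theta'$. Online, take $\kappa=(T-(d+1)s)/s$ and play $\theta'$ in the last $s$ rounds.

Online, Step 1 uses the uncharged queries of the first $(d+1)s$ rounds. The decision in these rounds is the pilot from the sweeps completed so far, and is arbitrary before the first sweep ends. Steps 2 and 4 occupy $s$ and $n/2$ rounds, with both queries at $\theta^\circ$.

For comparison, the *plug-in rule* runs Steps 1 and 2 with $s=\lfloor N/(d+2)\rfloor$. It then minimizes $\hat F_0$ over $\Theta$ subject to the recentered constraints $\hat G(\theta)-\hat G(\theta^\circ)+\hat b\preceq0$, choosing arbitrarily if they are infeasible. Its online version uses doubling epochs, with the uncharged queries of each epoch determining the next epoch's decision.

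## 4 Convergence Analysis

We first quantify the effect of perturbing (1) and define the constant $B$. We then analyze the two algorithms and give the lower bound. The assumptions concern the reference instance.

**Assumption 1 (Smoothness and Bounded Noise).** Each $f_i$ has a locally Lipschitz gradient on $\mathbb R^d\times\mathbb R^k$, and $\mathcal D_0$ has bounded support.

**Assumption 2 (Convexity).** On $\Theta$, $F_0$ is $\gamma$-strongly convex for some $\gamma>0$, and $F_1,\dots,F_m$ are convex.

**Assumption 3 (Slater's Condition).** Some point of $\Theta$ satisfies all constraints strictly, and the optimum $\theta^*$ lies in the interior of $\Theta$.

Thus all binding restrictions are listed in $g$ and enforced in the long run. Below, $C$ denotes constants that may depend on the reference instance but not on $N$, $T$ or $P$.

Let $I$ be the set of active constraints and let $a_i=\nabla F_i(\theta^*)$. The Lagrange multipliers form a nonempty polytope
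$$\Lambda=\Big\{\lambda\in\mathbb R_+^m:\ \lambda_i=0\text{ for }i\notin I,\ \ a_0+\sum_i\lambda_ia_i=0\Big\}.$$
Let $I_+$ consist of the indices at which some multiplier is positive. Define
$$h(b)=\max_{\lambda\in\Lambda}\lambda^\top b,\quad \bar\lambda=h(\mathbf 1),\quad \Gamma=\mathrm{Cov}\,g(\theta^*;Z_0+A\theta^*),\quad W=\Gamma^{1/2},$$
$$\sigma=\max_{\lambda,\lambda'\in\Lambda}\|W(\lambda-\lambda')\|.$$
Write $\|\tilde F-F\|_{C^1}=\max_i\sup_\Theta(|\tilde F_i-F_i|+\|\nabla\tilde F_i-\nabla F_i\|)$.

**Lemma 1 (Stability).** Let $\tilde F_0,\dots,\tilde F_m$ be continuously differentiable, with $\delta=\|\tilde F-F\|_{C^1}$ sufficiently small. The corresponding problem (1) is feasible. Its value $\tilde v$ and every solution $\tilde\theta$ satisfy
$$\|\tilde\theta-\theta^*\|\le C\delta,\qquad \tilde v=\tilde F_0(\theta^*)+h(\tilde G(\theta^*))+O(\delta^2).$$

The proof is in Appendix A. Next, call $p:\mathbb C^m\to\mathbb C^d$ *admissible* if it is entire, is real on $\mathbb R^m$, and satisfies, for some $C_p$ and all $y,y'\in\mathbb R^m$,
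$$\|p(y+\mathrm iy')\|\le C_p(1+\|y\|+\|y'\|)e^{\|y'\|},\qquad (Wy)_i+a_i^\top p(y)\le0\quad(i\in I_+). \tag{6}$$
These are the feasible rules of unit bandwidth for the linearized problem. Define
$$\mathrm{gap}(p)=\sup_{y\in\mathbb R^m}\big[a_0^\top p(y)-h(Wy)\big],\qquad B=\inf_{p\text{ admissible}}\mathrm{gap}(p). \tag{7}$$
The bracket is nonnegative by weak duality.

Bernstein's constant $\beta_*=0.28016\ldots$ is the infimum of $\sup_{t\in\mathbb R}\big||t|-\phi(t)\big|$ over real entire functions $\phi$ of exponential type at most one. It also equals $\lim_j jE_j$, where $E_j$ is the best uniform error for $|t|$ on $[-1,1]$ among polynomials of degree $j$ [Varga and Carpenter, 1985; Lubinsky, 2007].

**Lemma 2 (Value of the Extremal Problem).** We have $\beta_*\sigma\le B\le c_m\sigma$, where $c_m$ depends only on $m$. If $W\Lambda$ is a segment, then $B=\beta_*\sigma$. In particular, this holds when only one constraint is estimated.

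**Lemma 3 (Plug-In Rule).** Offline, the plug-in rule has $\mathrm{Vio}^P(T)\le CT(1/N+\delta_P^2)$ on $\mathcal N_N$.

1. If $\sigma=0$, its regret obeys the same bound. Its online version has regret and violation at most $C(\ln T+T\delta_P^2)$.
2. If $\sigma>0$, its offline regret at $\mathcal D_0$ has exact order $T/\sqrt N$.

Appendices B and C prove these lemmas. Now put $\omega_N=\sqrt{N\ln N/2}$.

**Lemma 4 (Upper Bound).** In either protocol, for all large $N$ and uniformly over $P\in\mathcal N_N$, Algorithm 1 satisfies
$$\mathrm{Vio}^P(T)=0,\qquad \mathrm{Reg}^P(T)\le(B+o(1))\,T/\omega_N.$$

**Lemma 5 (Lower Bound).** Every algorithm using at most $N$ samples, even one that knows $\mathcal D_0$ and $A$, satisfies
$$\sup_{P\in\mathcal N_N}[\mathrm{Reg}^P(T)]^++\bar\lambda\sup_{P\in\mathcal N_N}\mathrm{Vio}^P(T)\ge(B-o(1))\,T/\omega_N.$$

The proofs are in Appendices D and E. By duality, zero violation forces nonnegative regret at $\mathcal D_0$. Lemmas 2, 4 and 5 therefore give the main result.

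> **Theorem 1.** Suppose Assumptions 1–3 hold. Let $R^*$ be the infimum of $\sup_{P\in\mathcal N_N}\mathrm{Reg}^P(T)$ over algorithms with zero violation throughout $\mathcal N_N$. Then
> $$R^*=(B+o(1))\,T\sqrt{\frac{2}{N\ln N}}\quad\text{offline},\qquad R^*=(B+o(1))\sqrt{\frac{T}{\ln T}}\quad\text{online}.$$
> Algorithm 1 attains both values. Moreover, $B>0$ if and only if $\sigma>0$. With one estimated constraint, $B=\beta_*\sigma$.

**Remark 1.** This settles whether $N=\sqrt T$ initial samples suffice.

- If $\sigma=0$, they give $O(\sqrt T)$ regret and violation at the reference instance, and $O(\sqrt T\ln^2T)$ throughout $\mathcal N_N$.
- If $\sigma>0$, the regret or the violation is $\Omega(T^{3/4}/\sqrt{\ln T})$ somewhere in $\mathcal N_N$, even when $A$ is known. To make both $O(\sqrt T)$, order $T/\ln T$ samples are necessary and sufficient. The plug-in rule needs order $T$.

**Remark 2.** If $A=0$, charged rounds supply every sample that Algorithm 1 needs. The same proof, with $N=T$ and $n=T-(d+3)s$, gives $(B+o(1))\sqrt{2T/\ln T}$ for ordinary i.i.d. losses and constraints, without extra queries.

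**Remark 3.** The convergence is not uniform over all problems. Let $\alpha=N^{-1/4}$ and $A=0$, and let $\Theta$ be the unit disc. Take
$$f_0=-\theta^{(1)}+\|\theta\|^2/2,\qquad f_{1,2}=\theta^{(1)}\pm(\alpha\theta^{(2)}-Z),$$
where $Z\in\{-1,1\}$ has mean $\alpha^2/2$ or $-\alpha^2/2$. The optima are $(0,\pm\alpha/2)$ and the multipliers sum to one. Hence $\mathrm{Reg}+\mathrm{Vio}\ge\frac12\sum_t\mathbb E\|\theta_t-\theta^*\|^2$. The two $N$-sample laws have bounded Kullback–Leibler divergence, so Le Cam's two-point bound gives $\Omega(T/\sqrt N)$. Here the problem itself changes with $N$.

## 5 Application to the Multi-Asset Portfolio

Consider Example 1 with bounded returns, $\gamma_0>\|A\|$, and Assumption 3. The multiplier of the risk constraint ranges over an interval $[\lambda_-,\lambda_+]$. Theorem 1 and Appendix F give
$$B=\beta_*(\lambda_+-\lambda_-)\,\sqrt{\mathrm{Var}\big[(\theta^{*\top}(Z_0-\mathbb EZ_0))^2\big]}.$$

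One asset is enough to make this positive. Suppose the position cap $\theta\le\bar\theta$ and the risk limit coincide, so that $\Psi\bar\theta^2=\rho$. Suppose also that the other constraints are slack and the marginal return $\alpha=-F_0'(\bar\theta)$ is positive. The multipliers satisfy $\lambda_{\rm cap}+2\Psi\bar\theta\lambda_{\rm risk}=\alpha$, so $\lambda_+-\lambda_-=\alpha/(2\Psi\bar\theta)$. If the return has kurtosis $\kappa_4$, the optimal online regret is
$$\Big(\tfrac12\beta_*\,\alpha\bar\theta\sqrt{\kappa_4-1}+o(1)\Big)\sqrt{T/\ln T}.$$
The difficult instance is the one at which the risk limit takes over from the cap. Any model class containing a neighborhood of this transition inherits the lower bound.

## 6 Conclusions

The cost of estimating constraints depends on whether their noise distinguishes between Lagrange multipliers. When it does, the local minimax regret has order $\sqrt{T/\ln T}$, with a constant determined by approximation theory. The result concerns expected signed violation and does not give feasibility in each round. It is also asymptotic: the parameters of Algorithm 1 are chosen to attain the constant, and we make no claim about moderate horizons.

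## A Proof of Lemma 1

**Fact A1.** For every $b\in\mathbb R^m$,
$$\min\{a_0^\top x:\ b_i+a_i^\top x\le0\ \ \forall i\in I\}=h(b).$$
The least-norm minimizer $x^*(b)$ is continuous and satisfies $\|x^*(b)\|\le C\|b\|$. There are also vectors $x_1,x_2$ with
$$a_i^\top x_1\le-1\ \ (i\in I),\qquad a_0^\top x_1=\bar\lambda,$$
$$a_i^\top x_2=0\ \ (i\in I_+\cup\{0\}),\qquad a_i^\top x_2\le-1\ \ (i\in I\setminus I_+).$$

Indeed, the direction toward a Slater point has negative inner product with each active $a_i$, so the program is feasible. Its dual feasible set is $\Lambda$, which gives the value. Hoffman's error bound, applied to the constraints together with $a_0^\top x\le h(b)$, gives the claims about $x^*$. Take $x_1=x^*(\mathbf1)$. For $x_2$, scale a strictly complementary solution at $b=0$, which exists by the Goldman–Tucker theorem.

*Proof of Lemma 1.* Put $b=\tilde G(\theta^*)-G(\theta^*)$. Since $\lambda^\top G(\theta^*)=0$ on $\Lambda$, we have $h(b)=h(\tilde G(\theta^*))$. Smoothness gives
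$$\tilde F_i(\theta^*+x)=\tilde F_i(\theta^*)+a_i^\top x+O(\delta\|x\|+\|x\|^2).$$
For a large fixed $C_1$ and small $\delta$, the point $\theta^*+x^*(b)+C_1\delta^2x_1$ is therefore in $\Theta$ and feasible. Hence $\tilde v\le\tilde F_0(\theta^*)+h(b)+C\delta^2$.

For $\lambda\in\Lambda$, the function $F_0+\lambda^\top G$ is $\gamma$-strongly convex and stationary at $\theta^*$. Its perturbation is $C\delta$-Lipschitz. Thus, by Young's inequality, for all $\theta\in\Theta$,
$$\tilde F_0(\theta)+\lambda^\top\tilde G(\theta)\ge\tilde F_0(\theta^*)+\lambda^\top b+\frac\gamma4\|\theta-\theta^*\|^2-C\delta^2. \tag{a1}$$
Take $\theta=\tilde\theta$ and a $\lambda$ attaining $h(b)$. Since $\tilde G(\tilde\theta)\preceq0$, both claims follow. ∎

We record a consequence. Using the pseudoinverse $W^+$, define
$$\psi(z)=W^+\big(g(\theta^*;z+A\theta^*)-G(\theta^*)\big).$$
Under $\mathcal D_0$, this vector is bounded and centered, with $\mathbb E\psi\psi^\top=W^+W\preceq\mathrm{Id}$. Also $g(\theta^*;Z_0+A\theta^*)=G(\theta^*)+W\psi(Z_0)$ almost surely. Put $u_P=\mathbb E_P\psi$. Since $\|F^P-F\|_{C^1}\le C\delta_P$, Cauchy–Schwarz and Lemma 1 give
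$$\|u_P\|\le\delta_P,\qquad G^P(\theta^*)=G(\theta^*)+Wu_P,\qquad v^P=F_0^P(\theta^*)+h(Wu_P)+O(\delta_P^2). \tag{a2}$$

## B Proof of Lemma 2

Fix an even Schwartz probability density $K$ on $\mathbb R^m$, with $K(0)>0$ and Fourier transform supported in the unit ball. For example, normalize the square of the inverse transform of a nonnegative even bump supported in the ball of radius $1/2$. By the Paley–Wiener theorem, $K$ extends to an entire function with
$$|K(\zeta)|\le C_j(1+\|\zeta\|)^{-j}e^{\|\mathrm{Im}\,\zeta\|}\quad\text{for every }j. \tag{b1}$$

**General upper bound.** Let $p(y)=\int K(y-y')x^*(Wy')\,dy'$. It satisfies the growth condition in (6) by (b1). It satisfies the constraints because $K$ is a centered probability density. By subadditivity of $h$ and symmetry of $K$,
$$\mathrm{gap}(p)\le\int K(y)\frac{h(Wy)+h(-Wy)}2\,dy\le\frac\sigma2\int K(y)\|y\|\,dy .$$
This also settles the case $\sigma=0$, so assume $\sigma>0$.

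**Lower bound.** Let $w$ be a unit vector along a diameter of $W\Lambda$. Then $h(tWw)=ct+\sigma|t|/2$ for some $c$. For admissible $p$ with finite gap, the function
$$\phi(t)=\frac2\sigma\Big(a_0^\top p(tw)-ct-\frac{\mathrm{gap}(p)}2\Big)$$
has exponential type at most one and lies within $\mathrm{gap}(p)/\sigma$ of $|t|$. Hence $\mathrm{gap}(p)\ge\beta_*\sigma$.

**Segment case.** Write $W\Lambda=\{w_0+tw:|t|\le\sigma/2\}$, so that $h(Wy)=w_0^\top y+\frac\sigma2|w^\top y|$. If $y\perp w$, every $\lambda\in\Lambda$ is dual optimal at $b=Wy$. All constraints in $I_+$ are then tight at $x^*(Wy)$. Extending linearly from a basis of $w^\perp$ gives a map $U$ with
$$(Wy)_i+a_i^\top Uy=0\quad(i\in I_+),\qquad a_0^\top Uy=w_0^\top y\qquad(y\perp w).$$

Fix $\eta>0$. Adding a constant to a near-best approximant gives a real entire $\phi$ of type at most one with $|t|\le\phi(t)\le|t|+2\beta_*+\eta$. The function $(\phi(\zeta)-\phi(0))/\zeta$ has type at most one and is bounded on $\mathbb R$. Phragmén–Lindelöf therefore gives $|\phi(\zeta)|\le C(1+|\zeta|)e^{|\mathrm{Im}\,\zeta|}$. With $t=w^\top y$, set
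$$p(y)=U(y-tw)+\frac{\phi(t)+t}2x^*(Ww)+\frac{\phi(t)-t}2x^*(-Ww).$$
The two coefficients are nonnegative and differ by $t$, so $p$ is admissible. Finally,
$$a_0^\top p(y)-h(Wy)=\tfrac\sigma2(\phi(t)-|t|)\le\sigma(\beta_*+\eta/2).$$
Let $\eta\downarrow0$. With one estimated constraint, $W$ has rank at most one, so this case applies. ∎

## C Proof of Lemma 3

We first bound the pilot error. After $s$ sweeps, let $\hat\delta_s=\|\hat F-F^P\|_{C^1}$. Then
$$\Pr\big(\hat\delta_s>C(1+t)/\sqrt s\big)\le Ce^{-t^2}\quad(t\ge0),\qquad \|\theta^\circ-\theta^*\|\le C(\hat\delta_s+\delta_P). \tag{c1}$$
To see the first bound, note that $\hat A$ is bounded, so all arguments of $f_i$ lie in a fixed compact set. Replacing $\hat A$ by $A$ changes $\hat F$ by at most $C\|\hat A-A\|$ in $C^1$, and Hoeffding's inequality controls this term. What remains consists of sample averages of bounded functions that are Lipschitz in $\theta\in\Theta$. Dudley's entropy bound and the bounded-differences inequality give the stated tail. The second bound follows from Lemma 1 when $\hat\delta_s+\delta_P$ is small, and from boundedness of $\Theta$ otherwise.

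Now let $\tilde\theta$ be the plug-in decision. Put $\zeta=\hat b-G^P(\theta^\circ)$ and $\delta=\hat\delta_s+\delta_P+\|\zeta\|$. Then $\zeta$ is centered given Step 1, and $\mathbb E\delta^2\le C(1/s+\delta_P^2)$.

The recentered problem is within $C\delta$ of $F$ in $C^1$, so $\|\tilde\theta-\theta^*\|\le C\delta$. Its constraint error relative to $G^P$ equals $\zeta$ at $\theta^\circ$. That error is therefore $\zeta+O(\delta^2)$ at both $\theta^*$ and $\tilde\theta$. Likewise, its objective error varies by $O(\delta^2)$ between these points. Lemma 1 and (a2) give
$$G^P(\tilde\theta)\preceq-\zeta+C\delta^2\mathbf1,\qquad F_0^P(\tilde\theta)-v^P=h(Wu_P+\zeta)-h(Wu_P)+O(\delta^2). \tag{c2}$$
These statements also hold when $\delta$ is not small, because all quantities are bounded. Taking expectations proves the violation bound.

Suppose $\sigma=0$ and fix $\lambda^0\in\Lambda$. For each vertex $\lambda$, the variable $(\lambda-\lambda^0)^\top g(\theta^*;Z_0+A\theta^*)$ is almost surely constant. Hence $(\lambda-\lambda^0)^\top\zeta$ has conditional variance at most $C\|\theta^\circ-\theta^*\|^2/s$. It follows that
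$$\mathbb Eh(\zeta)=\mathbb E\max_\lambda(\lambda-\lambda^0)^\top\zeta\le C(1/s+\delta_P^2).$$
Subadditivity of $h$ and (c2) give the regret bound. Summing over doubling epochs gives the online bound.

Suppose $\sigma>0$ and $P=\mathcal D_0$. The conditional central limit theorem gives $\sqrt s\,\zeta\Rightarrow\zeta_\infty\sim\mathcal N(0,\Gamma)$, with bounded second moments. Thus $\sqrt s\,\mathbb Eh(\zeta)\to\mathbb Eh(\zeta_\infty)$. Keeping two multipliers that attain $\sigma$ shows that this limit is at least $\sigma/\sqrt{2\pi}$. Apply (c2). ∎

## D Proof of Lemma 4

We repeatedly use $\omega/\omega_N\to1$, $\tau=o(1/\omega)$, and $rM+rN^{-1/8}=o(\tau)$. Also, $L^j/\sqrt N=o(M)$ for every fixed $j$. The proof needs one approximation result.

**Lemma D1 (Periodization).** Fix an admissible $p$, and put $H=L^8$ and $\omega'=\omega/(1+1/H)$. There is a real trigonometric polynomial $q$, with integer frequencies of norm at most $\omega$ and coefficient norms summing to $o(M)$, such that
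$$\sup_{\|y\|\le3r}\|q(y)-p(\omega'y)/\omega'\|=o(\tau).$$

*Proof.* Let $\tilde p(y)=p(y)K(y/H)/K(0)$. By (6), (b1) and Paley–Wiener, its Fourier transform is supported in the ball of radius $1+1/H$. That transform is bounded by $\|\tilde p\|_{L^1}\le CH^{m+1}$. Define
$$q(y)=\frac1{\omega'}\sum_{j\in\mathbb Z^m}\tilde p\big(\omega'(y+2\pi j)\big).$$
By Poisson summation, its Fourier coefficients vanish for $\|\xi\|>\omega$, and each has norm at most $C(H/\omega)^{m+1}$. Their norms sum to at most $CH^{m+1}/\omega=o(M)$.

For $\|y\|\le3r$, the terms with $j\ne0$ total $O((H/\omega)^{m+2})$ by (b1). The term $j=0$ differs from $p(\omega'y)/\omega'$ by at most $C(\omega r)^2/(H\omega)\le C/(L\omega)$. Both errors are $o(\tau)$. ∎

**Step 1: A good event.** Put $\Delta=\theta^\circ-\theta^*$. Given the pilot, let $b^\circ=G^P(\theta^\circ)$ and $\Gamma^\circ$ be the mean and covariance of $g(\theta^\circ;Z)$. Put $y^\circ=\hat W^{-1}(b^\circ-\hat b)$.

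Since $\sqrt{L/s}+\delta_P=o(r)$, (c1) and Hoeffding's inequality show that, with probability $1-O(1/N)$, each of
$$\|\Delta\|,\quad\|\hat a_i-a_i\|,\quad\|\hat b-b^\circ\|,\quad\|\hat\Gamma-\Gamma^\circ\|,\quad\|\Gamma^\circ-\Gamma\|$$
is at most $r$. In that case $\|\hat W-W\|\le\|\hat W^2-W^2\|^{1/2}\le CN^{-1/8}$, and
$$\hat W^2\succeq S:=\Gamma^\circ+\tfrac12N^{-1/4}\mathrm{Id}\succeq\Gamma^\circ+(b^\circ-\hat b)(b^\circ-\hat b)^\top .$$
The coordinates of $S^{-1/2}(g-b^\circ)$ have variance at most one and magnitude at most $CN^{1/8}$. Bernstein's inequality gives $\|S^{-1/2}(\hat b-b^\circ)\|\le r$ with probability $1-O(1/N)$.

Let $\mathcal E$ be the intersection of these events. On $\mathcal E$, we have $\|y^\circ\|\le r$. Given the pilot and calibration data, the $Y_j$ are i.i.d. with mean $y^\circ$ and $\mathbb EY_jY_j^\top\preceq\mathrm{Id}$. In Steps 2–4 we condition on these data and assume $\mathcal E$.

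**Step 2: Linearization.** For $\|y\|\le r$, put $\tilde y=y-y^\circ+u_P$, so that $\|\tilde y\|\le3r$. We have $\hat b+\hat Wy=b^\circ+\hat W(y-y^\circ)$. By (a2),
$$b_i^\circ=F_i(\theta^*)+(Wu_P)_i+a_i^\top\Delta+O(r^2).$$
Hence, uniformly over $\|x\|\le M$,
$$\hat b_i+(\hat Wy)_i+\hat a_i^\top x=F_i(\theta^*)+(W\tilde y)_i+a_i^\top(x+\Delta)+o(\tau), \tag{d1}$$
and $\hat a_0^\top x=a_0^\top x+o(\tau)$. For $i\notin I$, the right side of (d1) is below a fixed negative constant. It follows that
$$\hat v(y)=h(W\tilde y)-a_0^\top\Delta+O(\tau). \tag{d2}$$
For the lower bound, combine the active constraints using a multiplier attaining $h(W\tilde y)$. For the upper bound, use $x=x^*(W\tilde y)-\Delta+\tau x_1$.

**Step 3: The value of (5).** Fix $\eta>0$ and an admissible $p$ with $\mathrm{gap}(p)\le B+\eta$. With $q$ from Lemma D1, consider
$$x(y)=q(\tilde y)-\Delta+2\tau x_1+C_2rx_2 .$$
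Translation changes only the phases of the coefficients, so this rule has the form (2) for large $N$.

For $i\in I_+$, (6) shows that (d1) is at most $-2\tau+o(\tau)$. For $i\in I\setminus I_+$, it is at most $Cr-C_2r$, because $\|q(\tilde y)\|\le Cr$. Thus the rule is feasible for (5) when $C_2$ is a large constant. By (d2), its objective is at most $(B+\eta)/\omega'+O(\tau)$.

Since $\eta$ is arbitrary, the value of (5) is at most $(B+o(1))/\omega$. Evaluate its solution at $y=y^\circ$, where $\tilde y=u_P$. Using (a2), (d2) and $F_0^P(\theta^\circ)=F_0^P(\theta^*)+a_0^\top\Delta+O(r^2)$, we obtain
$$\begin{aligned}F_i^P(\theta^\circ)+\hat a_i^\top\hat x(y^\circ)&\le-\tau\qquad(i\in[m]),\\ F_0^P(\theta^\circ)+\hat a_0^\top\hat x(y^\circ)&\le v^P+(B+o(1))/\omega.\end{aligned} \tag{d3}$$

**Step 4: The correction.** In both protocols, $1\le\kappa\le L^4$. By (4),
$$\|\mathbb EX-\hat x(y^\circ)\|=o(\tau),\qquad \kappa\,\mathbb E\|X\|^2\le L^4N^{-1/2}e^{2L^{1/3}-\sqrt L}=o(\tau).$$
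A ball of fixed radius about $\theta^\circ$ lies in $\Theta$. Hence $\|\theta'-\theta^\circ-\kappa X\|\le C\kappa^2\|X\|^2$. Smoothness gives
$$F_i^P(\theta')\le F_i^P(\theta^\circ)+\kappa\nabla F_i^P(\theta^\circ)^\top X+C\kappa^2\|X\|^2.$$
Since $\|\nabla F_i^P(\theta^\circ)-\hat a_i\|\le Cr$, we obtain, for $i=0,\dots,m$,
$$\Big(1-\frac1\kappa\Big)F_i^P(\theta^\circ)+\frac1\kappa\mathbb EF_i^P(\theta')\le F_i^P(\theta^\circ)+\hat a_i^\top\hat x(y^\circ)+o(\tau). \tag{d4}$$

**Step 5: Summation.** The left side of (d4) is the conditional average over all rounds offline, and over all rounds after the sweeps online. The event $\mathcal E^c$ contributes $O(T/N)=o(T\tau)$ in total. By (c1) and (a2), the online sweep rounds add at most
$$C\sum_{j=1}^s(j^{-1/2}+\delta_P)\le C\sqrt N/L^2=o(T\tau)$$
to the regret and to each cumulative constraint. By (d3) and (d4), each expected cumulative constraint is at most $-(1-o(1))T\tau<0$. The regret is at most $(B+o(1))T/\omega_N$. ∎

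## E Proof of Lemma 5

We show that the rescaled mean decision of a good algorithm converges to an admissible rule. Assume $B>0$, so that $\bar\lambda>0$. Put
$$\epsilon_N=\sup_P[\mathrm{Reg}^P(T)]^+/T,\qquad \nu_N=\sup_P\mathrm{Vio}^P(T)/T.$$
It suffices to consider a sequence of algorithms along which $\omega_N\epsilon_N\to\epsilon<\infty$ and $\omega_N\nu_N\to\nu<\infty$, and to prove $\epsilon+\bar\lambda\nu\ge B$.

Define $dP_u=(1+u^\top\psi)\,d\mathcal D_0$. For a small fixed $c>0$, we have $P_u\in\mathcal N_N$ whenever $\|u\|\le cL/\sqrt N$. Moreover, $Wu_{P_u}=Wu$.

Let $\vartheta$ be the decision in a uniformly random round. Since $A$ is fixed, $\vartheta$ is a function of $N$ base draws and an independent random seed. This function does not depend on $u$, even when the queries are adaptive.

**Step 1: Bounds at real arguments.** Apply (a1) to $F^{P_u}$ with a multiplier attaining $h(Wu)$, take expectations, and use (a2). This gives
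$$\mathbb E_u\|\vartheta-\theta^*\|^2\le C(\epsilon_N+\bar\lambda\nu_N+\|u\|^2)\le CN^{-1/2}. \tag{e1}$$
Let $Q$ be the orthogonal projection onto $\mathrm{span}\{a_i:i\in I_+\}$, a space that contains $a_0$. Define
$$p_N(y)=\omega_N\,\mathbb E_{y/\omega_N}Q(\vartheta-\theta^*),\qquad \|y\|\le R:=cL^{3/2}/\sqrt2 .$$
This is a polynomial in $y$, so it extends to $\mathbb C^m$. Convexity of $F_i$ gives
$$F_i^{P_u}(\theta)\ge F_i^{P_u}(\theta^*)+a_i^\top(\theta-\theta^*)-C\|u\|\|\theta-\theta^*\|.$$
By (e1), the last term has expectation $O(LN^{-3/4})=o(1/\omega_N)$. Thus, by (a2), uniformly over real $\|y\|\le R$,
$$(Wy)_i+a_i^\top p_N(y)\le\nu+o(1)\quad(i\in I_+),\qquad a_0^\top p_N(y)\le h(Wy)+\epsilon+o(1). \tag{e2}$$
Choose $\lambda\in\Lambda$ positive on all of $I_+$. Since $\sum_i\lambda_ia_i=-a_0$, (e2) bounds each $a_i^\top p_N(y)$, $i\in I_+$, from both sides. Therefore
$$\|p_N(y)\|\le C(1+\|y\|)\qquad(\|y\|\le R). \tag{e3}$$

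**Step 2: Bounds at complex arguments.** Put $u=y/\omega_N$ and $u'=y'/\omega_N$, and let $\psi_j$ be the value of $\psi$ at the $j$th base draw. Then
$$p_N(y+\mathrm iy')=\omega_N\,\mathbb E_u\Big[Q(\vartheta-\theta^*)\prod_{j=1}^N\Big(1+\mathrm i\frac{u'^\top\psi_j}{1+u^\top\psi_j}\Big)\Big].$$
Each factor has second absolute moment at most $1+\|u'\|^2/(1-L/\sqrt N)$. Cauchy–Schwarz and (e1) give, for $\|y\|\le R$ and $\|y'\|\le L/2$,
$$\|p_N(y+\mathrm iy')\|\le C\sqrt L\exp\Big(\frac L4+\frac{\|y'\|^2}{L}\Big)\le C\sqrt L\,e^{L/2}. \tag{e4}$$

**Step 3: Interpolation.** Fix a real $y$ with $\|y\|\le R/2$ and a real unit vector $w$. Put $\eta=L^{-1/4}$. On the rectangle $|\mathrm{Re}\,\zeta|\le R/2$, $0\le\mathrm{Im}\,\zeta\le L/2$, consider the holomorphic function
$$\varphi(\zeta)=\frac{p_N(y+\zeta w)}{\zeta+\mathrm i(1+\|y\|)}\exp\big(\mathrm i(1+\eta)\zeta-L^{-3/2}\zeta^2\big).$$
Its norm has the following bounds on the boundary.

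- On the bottom, it is at most $C$, by (e3).
- On the top, it is at most $C\sqrt L\exp(-L^{3/4}/2+\sqrt L/4)\to0$, by (e4).
- On the sides, it is at most $C\sqrt L\exp(L/2+\sqrt L/4-c^2L^{3/2}/8)\to0$, by (e4).

The maximum principle gives $\|\varphi\|\le C$ throughout the rectangle. Taking $\zeta=\mathrm it$ yields
$$\|p_N(y+\mathrm itw)\|\le C(1+\|y\|+t)e^{(1+\eta)t}\qquad(0\le t\le L/2).$$

**Step 4: Passage to the limit.** The $p_N$ are thus locally uniformly bounded on $\mathbb C^m$. By Montel's theorem, a subsequence converges to an entire $p$ that is real on $\mathbb R^m$. Since $\eta\to0$, it satisfies the growth condition in (6). By (e2) and Fact A1, the rule $p+\nu x_1$ is admissible and has gap at most $\epsilon+\bar\lambda\nu$. Hence $B\le\epsilon+\bar\lambda\nu$. ∎

## F Portfolio Details

Let $\mu$ and $\mu_P$ be the means of $\mathcal D_0$ and $P$. For the analysis, represent the risk constraint by
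$$f(\theta;z)=\big(\theta^\top(z-\mu-A\theta)\big)^2-\rho.$$
Its expectation under $P$ exceeds the true constraint $\theta^\top\mathrm{Cov}_P(Z_0)\theta-\rho$ by $(\theta^\top(\mu_P-\mu))^2$. This difference is $O(\delta_P^2)$ in $C^1$. By Lemma 1, the two optimal values also differ by $O(\delta_P^2)$. Regret and violation per round therefore change by $O(\delta_P^2)=o(\tau)$. Lemma 5 applies because it already allows knowledge of $\mu$ and $A$.

The learner cannot evaluate $f$, so the algorithms need two changes. For the pilot, use the empirical covariance of the samples drawn at $0$. Bound (c1) still holds, and we may enlarge $\hat\delta_s$ by $\|\hat A-A\|+\|\hat\mu-\mu_P\|$, where $\hat\mu$ is the mean of those samples. For the later samples, replace $f(\theta^\circ;z)$ by
$$\hat f(z)=\big(\theta^{\circ\top}(z-\hat\mu-\hat A\theta^\circ)\big)^2-\rho.$$
On the support, $\hat f$ differs from $f(\theta^\circ;\cdot)$ by $O(\hat\delta_s+\delta_P)$. Their conditional means differ by $O((\hat\delta_s+\delta_P)^2)$.

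In Appendix C, center $\zeta$ at the conditional mean of the observed vector. The change of mean is absorbed in $O(\delta^2)$. When $\sigma=0$, the conditional variance bound becomes $C(\hat\delta_s+\delta_P)^2/s$, which gives the same conclusion.

In Appendix D, let $b^\circ$ and $\Gamma^\circ$ be the conditional mean and covariance of the observed vector. The event $\mathcal E$ still has probability $1-O(1/N)$, and on it $b^\circ=G^P(\theta^\circ)+O(r^2)$. This adds $O(r^2)=o(\tau)$ to (d1) and (d3). Lemmas 3 and 4, and hence Theorem 1, hold for Example 1.
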